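# The Value of Foresight in Optimal Power Flow with Energy Storage

Claude

*Autonomous unpublished manuscript*

**Abstract**—Optimal power flow with storage is often solved as if future demand were known. We determine how much this knowledge can be worth on a DC network with lossless batteries and no ramp limits. For any demand with finite variance and any clairvoyant schedule, we prove that a suitably tuned linear feedback, using no forecast, keeps the mean square of every generation, line flow and battery level within twice its clairvoyant value, up to an arbitrarily small error. The factor two is sharp. We then impose hard limits on line flows and battery levels, assuming stationary Gaussian fluctuations and two-way balancing at quadratic cost at each of the $n$ buses. For fixed $\varepsilon>0$, margins larger by a factor $O(\sqrt{\log n})$ bring the long-run real-time cost within a factor $1+\varepsilon$ of the clairvoyant cost, up to a polynomially small additive term. We construct meshed networks on which every real-time policy needs a factor of this order. Up to $\log\log n$ factors, this remains true when demand is independent across buses and periods.

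## I. INTRODUCTION

Energy storage makes optimal power flow (OPF) depend on the future: whether a battery should charge now depends on demand that has not been observed. Chandy, Low, Topcu and Xu [1] formulated the problem for a known demand profile and characterized its solution for one generator and one load. Their optimal generation has two parts. The first is set by a cost on the battery level, through a marginal storage cost-to-go. The second is a correction computed from averages of future demand. They left networks and random demand open. Much later work on networks still assumes that demand is known; see e.g. [2], [3], [4]. In this paper, we ask how well a network can be run with a battery cost and no forecast, and whether any real-time policy can do better.

The question matters for planning. A study with perfect foresight prescribes certain lines and batteries. An operator facing unpredictable wind needs more, and the planner should know how much more. Dynamic programming, with one state variable per battery, does not give a practical answer on a large network.

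The closest earlier work is that of Kanoria, Montanari, Tse and Zhang [5]. They replace hard limits by quadratic penalties and bound violations by Gaussian tails, a method that we adopt. Their optimality results concern one- and two-dimensional lattices, and some are conditional on a conjecture. A single store is treated in [6] and, in the language of taut strings, in [7]. For general networks, there are additive suboptimality bounds [8], marginal values of small batteries [9], and methods for designing affine policies [10]. Competitive control [11], [12] compares causal and clairvoyant controllers through one quadratic cost. For dynamic matching on a line, Kanoria [13] recently reduced a square-root-logarithmic gap between online and clairvoyant costs to a constant. We show that for storage on meshed networks such a gap is unavoidable. We know of no published matching bounds for general networks with hard limits.

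In Section II, we give the model. In Section III, we prove the factor two for all components of an arbitrary network simultaneously (Theorem 1). For stationary sub-Gaussian demand and balancing at every bus, we deduce the $O(\sqrt{\log n})$ bound under hard limits (Theorem 2). In Section IV, we prove the matching lower bound against all real-time policies, linear or not (Theorem 3). This is the main technical part, and it rests on a nonlinear way of using foresight. Section V concludes.

## II. MODEL AND PROBLEM FORMULATION

Consider a connected network with a set $\mathcal N$ of $n$ buses. Line $\{i,j\}$ has admittance $Y_{ij}>0$. There are generators at a nonempty set $\mathcal G\subseteq\mathcal N$ and batteries at $\mathcal B\subseteq\mathcal N$. All variables are deviations from a nominal schedule, which may vary in time. The net demand $d(t)\in\mathbb R^n$ is random.

A *schedule* consists of generations $g$, angles $\theta$, flows $f$, battery outputs $r$ and battery levels $b$ such that, for $t\ge1$,

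$$f_{ij}(t)=Y_{ij}(\theta_i(t)-\theta_j(t)),\tag{1}$$

$$g_i(t)+r_i(t)-d_i(t)=\sum_j f_{ij}(t),\tag{2}$$

$$b_i(t)=b_i(t-1)-r_i(t),\tag{3}$$

and $b(0)=0$. Here $g_i=0$ outside $\mathcal G$, and $r_i=b_i=0$ outside $\mathcal B$. A schedule is *real-time* if its values at time $t$ depend only on the demand up to and including time $t$.

Lines and batteries have positive margins $F_{ij}$ and $B_i$, with $B_i:=0$ outside $\mathcal B$. When all margins are multiplied by $\kappa$, the limits are

$$|f_{ij}(t)|\le\kappa F_{ij},\qquad |b_i(t)|\le\kappa B_i.\tag{4}$$

Given coefficients $\gamma_i\ge0$, the problem is

**OPF-S($\kappa$)**

$$\min\ \frac1T\,\mathbb E\sum_{t=1}^T\sum_{i\in\mathcal G}\frac12\gamma_i g_i(t)^2\qquad\text{s.t. (1)–(4) almost surely.}$$

Let $J_T^{\rm rt}(\kappa)$ be its value over real-time schedules and $J_T^{\rm cl}(\kappa)$ its value over all schedules. The clairvoyant value $J_T^{\rm cl}$ is obtained by solving a deterministic problem for each demand path and averaging. We measure additive errors against

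$$M:=2\sum_{i\in\mathcal G}\gamma_i\Big(B_i+\sum_jF_{ij}\Big)^2.\tag{5}$$

This is the cost of one period in which every generator covers the full range of its battery and its lines.

The equations are those of [1]. Unlike [1], we let $g_i$ take either sign and keep $\gamma_i$ constant in time. The battery cost will be a design parameter of the policy and is not charged in the objective.

**Notations.** We write $\Delta u(t)=u(t)-u(t-1)$ and $\|X\|_q=(\mathbb E|X|^q)^{1/q}$. For vectors, $|\cdot|$ is the Euclidean norm. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. White noise of variance $s$ has spectral density $s$.

## III. ARBITRARY NETWORKS

### A. Feedback policy

Call $g_i$, $f_{ij}$ and $r_i$ the *power variables* and $b_i$ the *energy variables*. List them all as $y_1,\dots,y_m$. Given weights $\alpha_j>0$, put

$$S_\alpha:=\sum_{\text{power}}\alpha_jy_j^2,\qquad h_\alpha(b):=\sum_{\text{energy}}\alpha_jy_j^2=b^\top Qb.$$

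For every $(r,d)$, equations (1) and (2) can be solved, since the network is connected and has a generator. The least value of $S_\alpha$ is a nonnegative quadratic form in $(r,d)$. Completing the square,

$$\min_{g,\theta}S_\alpha=(r-Xd)^\top R\,(r-Xd)+S^0(d),\tag{6}$$

where $S^0\ge0$. We have $R\succ0$ because each $r_i$ has positive weight. Define

$$P:=R^{1/2}\,p\big(R^{-1/2}QR^{-1/2}\big)R^{1/2},\qquad p(q):=\tfrac12\big(q+\sqrt{q^2+4q}\big).$$

At time $t$, the policy $\pi_\alpha$ observes $d(t)$ and solves the one-period problem

$$\min\ S_\alpha(t)+b(t)^\top Pb(t)\qquad\text{s.t. (1)–(3).}$$

The matrix $P$ solves the Riccati equation $Q=P(R+P)^{-1}P$. So $b^\top Pb$ is the storage cost-to-go for the battery cost $h_\alpha$ when all future deviations of demand are set to zero. The optimality condition and the resulting dynamics are

$$R\big(r(t)-Xd(t)\big)=Pb(t),\qquad b(t)=(R+P)^{-1}R\big(b(t-1)-Xd(t)\big).\tag{7}$$

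The first equation is a network form of the balance in [1] between marginal generation cost and marginal storage cost-to-go. The second shows that $\pi_\alpha$ is a stable linear filter. Its coefficients are continuous in $\alpha$.

### B. Performance guarantees

Our first result needs neither stationarity nor independence.

*Theorem 1:* Let the demand and a schedule $y^*$ have finite second moments on $t=1,\dots,T$. The schedule may depend on the whole demand path. For all $\varepsilon,\delta>0$ there are weights $\alpha$ such that, under $\pi_\alpha$ and for every $j$,

$$\mathbb E\sum_{t=1}^Ty_j(t)^2\le c_j\,\mathbb E\sum_{t=1}^Ty_j^*(t)^2+\delta.$$

Here $c_j=1+\varepsilon$ for power variables and $c_j=1+1/\varepsilon$ for energy variables.

The weights depend on the joint law of $d$ and $y^*$, but not on their realization. With $\varepsilon=1$, no component has its mean square more than doubled, up to $\delta$. With small $\varepsilon$, generators and lines are used almost as lightly as under perfect foresight, and the batteries make up the difference.

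**Example 1: The factor two is sharp.** Take one bus with independent standard Gaussian demands. For $0<\lambda<1$, define the following sums over $1\le s\le T$:

$$b^+(t)=-\sum_{s\le t}(1-\lambda)^{t-s}d(s),\qquad b^-(t)=\sum_{s>t}(1-\lambda)^{s-t-1}d(s).$$

Let $b^*=(b^++b^-)/2$ for $t\ge1$. Then $g^*(t)=\lambda(b^-(t)-b^+(t-1))/2$ for $t\ge2$. As $T\to\infty$, the time-averaged mean squares of $b^*$ and $g^*$ tend to $1/(2\lambda(2-\lambda))$ and $\lambda/(2(2-\lambda))$.

In any real-time schedule, $b(t)-g(t)=b(t-1)-d(t)$, and the two terms on the right are independent. Hence

$$1=\mathbb E\big[b(t)^2-b(t-1)^2-2b(t)g(t)+g(t)^2\big].$$

Multiply by $\min\{1,(T+1-t)/\sqrt T\}$ and average over $t$. The time-averaged mean squares $v_b,v_g$ then satisfy

$$1-o(1)\le v_b/\sqrt T+2\sqrt{v_bv_g}+v_g.$$

If both are within a factor $a$ of their clairvoyant values, then $1\le a(2+\lambda)/(2(2-\lambda))$. Letting $\lambda\to0$ gives $a\ge2$.

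For hard limits we use two assumptions.

- **A0:** $\mathcal G=\mathcal N$. At a load bus, $g_i$ may stand for shedding or curtailment, with a large $\gamma_i$.
- **A1:** The demand has mean zero and is wide-sense stationary. For some $\nu$, every nonzero finite linear combination $Z$ of the $d_i(t)$ satisfies $\mathbb P(|Z|>x)\le2\exp(-x^2/(2\nu^2\mathbb EZ^2))$ for all $x>0$.

Every centered stationary Gaussian demand satisfies A1 with $\nu=1$, whatever its correlations in space and time. By Hoeffding's inequality, A1 also holds for linear filters of bounded, centered, i.i.d. innovations.

*Theorem 2:* Suppose A0 and A1 hold. For $0<\varepsilon\le1$ and $\kappa>0$,

$$\limsup_{T\to\infty}J_T^{\rm rt}(\kappa)\le(1+\varepsilon)\liminf_{T\to\infty}J_T^{\rm cl}(1)+128\Big(\frac{\nu n}{\varepsilon}\Big)^2M\exp\Big(-\frac{\varepsilon\kappa^2}{16\nu^2}\Big).$$

For fixed $\varepsilon$ and $\nu$, and $0<\delta\le1/2$, the last term is at most $\delta M$ with $\kappa=O(\sqrt{\log(n/\delta)})$. This factor does not depend on the topology, the admittances, the battery sizes or the correlation time of the demand. Since $J^{\rm cl}_T\le J^{\rm rt}_T$, the same guarantee holds against the optimal stochastic controller.

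### C. Proofs

The first lemma is a competitive inequality of the kind studied in [11], [12]. We give a direct proof because we need its two parts separately.

*Lemma 1:* For every demand path, every schedule $y^*$ and every $T$, the policy $\pi_\alpha$ satisfies

$$\sum_{t=1}^Th_\alpha(b(t))\le\sum_{t=1}^TS_\alpha(t)\le\sum_{t=1}^T\big(S_\alpha^*(t)+h_\alpha(b^*(t))\big).$$

*Proof:* Put $u=r-Xd$ and $u^*=r^*-Xd$. Choose coordinates in which $R=I$ and $Q,P$ are diagonal. Consider one coordinate, with diagonal entries $q,p$, so that $q=p^2/(1+p)$. By (7), $u=pb$. Thus $qb^2\le u^2$, and (6) gives the first inequality.

Let $e=b-b^*$. Omitting the argument $t$, we have $e(t-1)=e+pb-u^*$. Minimizing over $u^*$,

$$u^{*2}+qb^{*2}+p\,e(t-1)^2\ \ge\ \frac{p}{1+p}(e+pb)^2+\frac{p^2}{1+p}(b-e)^2=u^2+pe^2.$$

Sum over coordinates and times, using $e(0)=0$. Then add $\sum_tS^0(d(t))$ to both sides and apply (6). ∎

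The next lemma passes from weighted sums to individual components. It is the standard argument for the existence of market-clearing prices [14].

*Lemma 2:* Let $v_1,\dots,v_m$ be nonnegative continuous functions on $(0,\infty)^m$, and let $v_j^*\ge0$. Suppose $\sum_j\alpha_jv_j(\alpha)\le\sum_j\alpha_jv_j^*$ for all $\alpha$. Then for each $\delta>0$ there is an $\alpha$ with $v_j(\alpha)\le v_j^*+\delta$ for all $j$.

*Proof:* Let $z=v-v^*$ and $0<\tau<1/m$. Let $\Sigma$ be the set of weights with sum one and all $\alpha_j\ge\tau$. By Brouwer's theorem, some $\alpha\in\Sigma$ equals the Euclidean projection of $\alpha+z(\alpha)$ onto $\Sigma$. For every $\alpha'\in\Sigma$ we then have $\langle\alpha',z(\alpha)\rangle\le\langle\alpha,z(\alpha)\rangle\le0$. Taking $\alpha'$ to be the $j$th vertex of $\Sigma$ gives

$$(1-m\tau)z_j\le-\tau\sum_iz_i\le\tau\sum_iv_i^*.$$

Take $\tau$ small. ∎

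*Proof of Theorem 1:* The reciprocals of $1+\varepsilon$ and $1+1/\varepsilon$ sum to one. So Lemma 1 gives, for every $\alpha$,

$$\sum_j\frac{\alpha_j}{c_j}\,\mathbb E\sum_{t=1}^Ty_j(t)^2\le\sum_j\alpha_j\,\mathbb E\sum_{t=1}^Ty_j^*(t)^2.\tag{8}$$

The moments on the left are continuous in $\alpha$. Apply Lemma 2 with $\delta/\max_jc_j$ in place of $\delta$. ∎

The last lemma repairs rare violations of the limits. The *loading* at time $t$ is the least $\kappa$ for which (4) holds at that time.

*Lemma 3:* Suppose A0 holds. Consider a solution of (1)–(3), with $b(0)$ arbitrary. Let $\Lambda(t)$ bound its loading for $t\ge1$, and let $|b_i(0)|\le\Lambda(0)B_i$. Put $\tilde\Lambda(0)=\Lambda(0)$ and $\tilde\Lambda(t)=\Lambda(t)\mathbf 1(\Lambda(t)>\kappa)$ for $t\ge1$. Then there is a schedule satisfying (4) whose generation $\hat g$ obeys

$$\sum_i\frac12\gamma_i\big(\hat g_i(t)-g_i(t)\big)^2\le\frac M2\big(\tilde\Lambda(t)^2+\tilde\Lambda(t-1)^2\big).$$

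It is real-time if the given solution and $\Lambda$ are.

*Proof:* Replace $b(0)$ by zero, and replace $\theta(t)$ and $b(t)$ by zero whenever $\Lambda(t)>\kappa$. Define the other variables by (1)–(3). Then

$$|\hat g_i(t)-g_i(t)|\le\Big(B_i+\sum_jF_{ij}\Big)\big(\tilde\Lambda(t)+\tilde\Lambda(t-1)\big).$$

Square and sum. ∎

*Proof of Theorem 2:* Take optimal clairvoyant schedules for $\kappa=1$, along horizons that attain the lower limit. Their variables have uniformly bounded second moments, by (2)–(4). Along a subsequence, the time-averaged mean square of each $y_j^*$ converges to some $v_j^*$.

Under $\pi_\alpha$, each $y_j(t)$ is a convolution of $d(1),\dots,d(t)$ with geometrically decaying coefficients, locally uniformly in $\alpha$. By stationarity, $\mathbb Ey_j(t)^2$ converges to a continuous function $v_j(\alpha)$. Use (8) with $\varepsilon/2$ in place of $\varepsilon$, divide by $T$, and pass to the limit. Lemma 2 yields an $\alpha$ with $v_j(\alpha)\le c_j(v_j^*+\delta)$ for all $j$. Here $c_j\le3/\varepsilon$, and $c_j=1+\varepsilon/2$ for generators.

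For small $\delta$ and large $t$, each flow and each battery level therefore has mean square at most $4/\varepsilon$ times its squared margin. There are at most $n^2$ such variables. By A1, the loading $\Lambda(t)$ satisfies

$$\mathbb P(\Lambda(t)>x)\le2n^2e^{-\varepsilon x^2/(8\nu^2)}.$$

Put $a=\varepsilon\kappa^2/(8\nu^2)$. Integrating the tail,

$$\mathbb E\tilde\Lambda(t)^2\le\frac{16\nu^2n^2}{\varepsilon}(1+a)e^{-a}\le\frac{32\nu^2n^2}{\varepsilon}e^{-a/2}.$$

Apply Lemma 3 and the inequality $\hat g_i^2\le(1+\varepsilon/3)g_i^2+(4/\varepsilon)(\hat g_i-g_i)^2$. Since $(1+\varepsilon/3)(1+\varepsilon/2)\le1+\varepsilon$, letting $\delta\to0$ proves the theorem. ∎

## IV. A MESHED NETWORK WHERE FORESIGHT MATTERS

The factor $\sqrt{\log n}$ in Theorem 2 comes from the tails of a linear policy. One might expect a nonlinear policy to remove it. We now show that no policy can.

### A. Network model

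The network has a slack bus $0$ and one bus for each $x\in\Omega=\{\pm1\}^N$, so $n=2^N+1$. The slack bus has $\gamma_0=0$, no battery and no demand, and we fix $\theta_0=0$. Every other bus has $\gamma_x=1$ and a battery of margin $B$.

We use the Haar expansion on $\Omega$. There is one *node* at level $0$, and one node at level $k\in\{1,\dots,N\}$ for each prefix $(x_1,\dots,x_{k-1})$. Let $v_k(x)$ be the level-$k$ node of $x$, and put $x_0=1$. Every function on $\Omega$ has a unique expansion

$$u(x)=\sum_{k=0}^Nx_k\,u_{v_k(x)}.$$

Set $m_k=2^{N+1-k}$ and $\lambda_k=1/m_k$. Set $p_0=\lambda_0$ and $p_k=\lambda_k-\lambda_{k-1}$ for $k\ge1$. For $k\ge1$ let $\Pi_k$ average over the coordinates $x_k,\dots,x_N$, and let $\Pi_0=0$. Define

$$A:=\sum_{k=0}^Np_k(I-\Pi_k).\tag{9}$$

This matrix multiplies the level-$k$ coefficients by $\lambda_k$. It is symmetric, its off-diagonal entries are negative, and its rows sum to $\lambda_0$. We may therefore take $Y_{xy}=-A_{xy}$ and $Y_{x0}=\lambda_0$. The right side of (2) on $\Omega$ is then $A\theta$. The admittance $Y_{xy}$ is comparable to the inverse square of the size of the smallest dyadic block containing $x$ and $y$.

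All lines have the same angle limit: $F_{ij}=2BY_{ij}$. Since $A_{xx}\le\lambda_N=1/2$, we have $M\le8nB^2$.

Put $\zeta=A^{-1}d$ and $w=-A^{-1}b$. The equations on $\Omega$ become

$$b=-Aw,\qquad\Delta w=\zeta+\theta-A^{-1}g.\tag{10}$$

We consider two demand models. In both, the $\eta_v(t)$, for all nodes $v$ and $t\in\mathbb Z$, are independent standard Gaussians.

*Independent demand.* The $d_x(t)$ are independent standard Gaussians. By orthogonality of the Haar functions, this means $\zeta_v=\sqrt{m_k}\,\eta_v$ at each level $k\ge1$, and $\zeta_v=\sqrt{2m_0}\,\eta_v$ at level $0$.

*Filtered demand.* Each of these level-$k$ sequences is passed through the causal filter $\Psi_{m_k}(z)^4$. Here $z$ is the unit delay and $\Psi_L$ is the polynomial

$$\Psi_L(z):=\frac{(1-z^L)^3}{L^2(1-z)^2}.$$

Both demands are centered, stationary and Gaussian.

### B. Lower bound

*Theorem 3:* There is a constant $c>0$ such that, for all large $N$ and each demand model, one can choose $B$ so that $M\le n^2$ and

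$$\limsup_{T\to\infty}J_T^{\rm cl}(1)\le n^{-3},\qquad\liminf_{T\to\infty}J_T^{\rm rt}(\kappa)\ge n^{-2}.$$

The second inequality holds

1) for filtered demand, whenever $\kappa\le c\sqrt{\log n}$;
2) for independent demand, whenever $\kappa\le c\sqrt{\log n}\,/(\log\log n)^{3/2}$.

*Corollary 1:* Fix $0<\varepsilon\le1$ and $a\ge5$. Let $\kappa_n$ be the infimum of the $\kappa$ for which

$$\limsup_TJ^{\rm rt}_T(\kappa)\le(1+\varepsilon)\liminf_TJ_T^{\rm cl}(1)+n^{-a}M$$

holds on every network with at most $n$ buses that satisfies A0, under every centered stationary Gaussian demand. Then $\kappa_n=\Theta(\sqrt{\log n})$.

*Proof:* Theorem 2 gives the upper bound. For the lower bound, apply Theorem 3 with the largest $n'=2^N+1\le n$. The right side is then at most $3(n')^{-3}$, which is less than $(n')^{-2}$. ∎

The reason for the gap is geometric. Each of the $N$ levels moves the pair $(b_x,\theta_x)$ by a step of order one. In real time, these steps cannot be prevented from adding up at some bus, so margins of order $N$ are needed. A clairvoyant can choose the direction of each step. If each step is nearly perpendicular to the sum of the earlier ones, margins of order $\sqrt N$ suffice.

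### C. Real-time schedules

*Lemma 4:* Let $c_0=4^{-4}/\sqrt\pi$. In both demand models, if $6\kappa B\le c_0N$, then $\liminf_TJ^{\rm rt}_T(\kappa)\ge(c_0N\lambda_0)^2/8$.

*Proof:* We test (10) at a randomly moving bus $x(t)$ with a random sign $\sigma(t)$. The test is a dynamic analogue of a Riesz product. Let $\mathcal F_t$ be generated by the $\eta_v(s)$ with $s\le t$. Every real-time schedule is adapted to $\mathcal F_t$.

Independently of $\eta$, draw i.i.d. variables $\iota(t)$, $t\in\mathbb Z$, equal to $k\in\{0,\dots,N\}$ with probability $p_k$ and to $\infty$ otherwise. At time $t$, make the following updates.

- If $\iota(t)=0$, draw a new independent fair sign $\sigma(t)$.
- For each $k\ge\max\{1,\iota(t)\}$, in increasing order, refresh $x_k$ by setting

$$x_k(t)=\sigma(t)\,\mathrm{sign}\sum_{s\ge0}(1-\lambda_k)^s\eta_v(t+s),\qquad v=v_k(x(t)).$$

Everything else keeps its previous value. The process is well defined because $\iota=0$ infinitely often in the past.

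We claim that, for every bounded $\mathcal F_{t-1}$-measurable function $u$ on $\Omega$,

$$\mathbb E\big[\sigma(t)u(x(t))\big]=\mathbb E\big[\sigma(t-1)\,((I-A)u)(x(t-1))\big].\tag{11}$$

Condition on $\mathcal F_{t-1}$, on all $\iota$ and $\sigma$, and on the whole sequences $\eta_v$ at levels less than $k$. This determines $u$ and $x_1(t),\dots,x_{k-1}(t)$. If $x_k$ is refreshed at time $t$, it is still a fair sign. We may thus average out the refreshed coordinates in decreasing order, and then $\sigma(t)$ if $\iota(t)=0$. On the event $\iota(t)=k$, this leaves $\sigma(t-1)(\Pi_ku)(x(t-1))$. Since $\iota(t)$ is independent of $(u,\sigma(t-1),x(t-1))$, equation (11) follows from (9).

Next we compute the correlation of the test with the demand. Fix $k\ge1$ and put $\rho=1-\lambda_k$. Write $\zeta_v=\sqrt{m_k}\,\psi(z)\eta_v$, where $\psi(z)=\sum_s\psi_sz^s$ is $1$ or $\Psi_{m_k}(z)^4$. The time since the last refresh of $x_k$ equals $\tau\ge0$ with probability $\lambda_k\rho^\tau$. Neither $\sigma$ nor the node $v=v_k(x(t))$ has changed since then, and both are determined without the level-$k$ noise. For a centered Gaussian pair, $\mathbb E[Z'\,\mathrm{sign}Z]=\sqrt{2/\pi}\,\mathbb E[ZZ']/\|Z\|_2$. Hence

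$$\mathbb E[\sigma(t)x_k(t)\zeta_v(t)]=\sqrt{\frac{2m_k(1-\rho^2)}{\pi}}\sum_{\tau\ge0}\lambda_k\rho^\tau\sum_{s=0}^\tau\psi_{\tau-s}\rho^s=\sqrt{\frac{2}{\pi(2-\lambda_k)}}\;\psi(\rho).$$

This is at least $c_0$, because $\Psi_{m_k}(\rho)=(1-\rho^{m_k})^3\ge(1-1/e)^3>1/4$. Level $0$ contributes zero. Therefore

$$\mathbb E[\sigma(t)\zeta(x(t),t)]\ge c_0N.$$

Take a real-time schedule satisfying (4), so that $|b_x|\le\kappa B$ and $|\theta_x|\le2\kappa B$. The sequence $I_t=\mathbb E[\sigma(t)w(x(t),t)]$ is bounded. Apply (10), and (11) with $u=w(\cdot,t-1)$, to get

$$I_t-I_{t-1}\ge c_0N-3\kappa B-\lambda_0^{-1}\mathbb E|g(t)|,$$

where $g$ is restricted to $\Omega$. The time average of $\mathbb E|g(t)|$ is thus at least $c_0N\lambda_0/2-O(1/T)$, uniformly over schedules. Jensen's inequality completes the proof. ∎

### D. Clairvoyant schedules

Adding nearly perpendicular increments, scale by scale, is the idea of Uchiyama's constructive decomposition of BMO [15]; see also Janson's theorem on martingale transforms [16]. We adapt it to the storage dynamics. The second potential below is a variant of the hyperbolic cosine used in vector balancing [17].

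Call a $C^1$ function $\Phi:\mathbb R^2\to\mathbb R$ *$K$-steerable* if, for every closed disc, of radius $H$ say, there is a unit vector $e$ with $|\langle\nabla\Phi,e\rangle|\le KH$ throughout the disc.

*Lemma 5:* The function $|\xi|^2/2$ is $1$-steerable. If $\ell_1,\ell_2>0$ and $1/N\le\ell_1/\ell_2\le N$, then

$$\Phi(\xi)=\log\big(N+\cosh(\xi_1/\ell_1)+\cosh(\xi_2/\ell_2)\big)\tag{12}$$

is $27/(\ell_1\ell_2)$-steerable.

*Proof:* For the first function, take $e$ perpendicular to the center of the disc.

For the second, assume $\ell_1\ge\ell_2$ and write $\Phi=\log W$. If $H>\ell_2$, take $e=(1,0)$. Then $|\partial_1\Phi|\le1/\ell_1\le H/(\ell_1\ell_2)$.

If $H\le\ell_2$, let $\circ$ mark values at the center, and take $e\perp\nabla W^\circ$. Each hyperbolic cosine stays within a factor $3$ of its central value on the disc. So there

$$|\langle\nabla W,e\rangle|\le3H\Big(\frac{\cosh(\xi_1^\circ/\ell_1)}{\ell_1^2}+|e_2|\frac{\cosh(\xi_2^\circ/\ell_2)}{\ell_2^2}\Big).$$

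We have $\cosh(\xi_2^\circ/\ell_2)\le1+\ell_2|\partial_2W^\circ|$ and $|e_2\partial_2W^\circ|=|e_1\partial_1W^\circ|\le W^\circ/\ell_1$. Also $\ell_2^{-2}\le N/(\ell_1\ell_2)\le W^\circ/(\ell_1\ell_2)$. The right side is therefore at most $9HW^\circ/(\ell_1\ell_2)$. Finally, $W^\circ\le3W$ on the disc. ∎

For an integer $L\ge2$, let $D=L(1-e^{-i\omega})$ be the frequency response of $L\Delta$, and put

$$\mu_L(\omega):=\frac{1+|D|^2}{|\mathrm{Im}\,D|}\ \ge\ \sqrt{1+|D|^2}.$$

Call a centered stationary Gaussian sequence *$L$-regular* if it has a spectral density bounded by $2L(6/\mu_L)^8$.

*Lemma 6:* Let $\Phi$ be $K$-steerable. Let $N'\le N$, and let $L_k=2^{-k}L_0\ge2$ be integers for $0\le k\le N'$. Suppose the nodes at these levels carry independent sequences $\zeta_v$, with $\zeta_v$ being $L_k$-regular at level $k$. Then, almost surely, there are real sequences $u_v$ such that

$$\xi(x,t):=\sum_{k=0}^{N'}x_k\,\delta_{v_k(x)}(t),\qquad\delta_v:=\big(u_v,\ \zeta_v-L_k\Delta u_v\big),$$

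satisfies $\Phi(\xi(x,t))\le\Phi(0)+K\,\Xi(t)$ for all $x$ and $t$. The $\Xi(t)$ are nonnegative random variables with $\|\Xi(t)\|_N\le CN$.

*Proof:* *Step 1: a solution in each direction.* Fix a node at level $k$ and write $L=L_k$, $\mu=\mu_L$. Let $e_\varphi=(\cos\varphi,\sin\varphi)$ and $q_\varphi=D\cos\varphi+\sin\varphi$. Let $Z(\varphi,\cdot)$ be the output of the two-sided filter $1/q_\varphi$ with input $\zeta_v$. This filter may use future demand. Put $V=Ze_\varphi$, and let $U$ be its first component. Then $V$ has period $\pi$ in $\varphi$, and

$$V(\varphi,t)=\big(U(\varphi,t),\ \zeta_v(t)-L\Delta U(\varphi,t)\big).$$

The real-linear map $e_\varphi\mapsto q_\varphi$ has determinant of modulus $|\mathrm{Im}\,D|$ and norm at most $\sqrt{1+|D|^2}$. Hence $|q_\varphi|\ge\sqrt{1+|D|^2}/\mu$, and every $\varphi$-derivative of $q_\varphi$ has modulus at most $\mu|q_\varphi|$. For $i\le2$, the filters producing $\partial_\varphi^iV$ and $L\Delta\partial_\varphi^iV$ therefore have gain at most $C\mu^3$. By regularity, their outputs have variance at most

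$$C\int_{-\pi}^\pi L\mu^{-2}\,d\omega\le C\int_{-\pi}^\pi\frac{L\,d\omega}{1+|D|^2}\le C.$$

In particular, $V(\cdot,s)$ lies almost surely in the Sobolev space $\mathcal H^2$ of $\pi$-periodic functions. Define

$$G_v(t)^2:=\frac1L\sum_{|s-t|\le3L}\Big(\|V(\cdot,s)\|_{\mathcal H^2}^2+\|L\Delta V(\cdot,s)\|_{\mathcal H^2}^2\Big).$$

This is a positive mixture of squared centered Gaussians, with mean at most $C$. By Jensen's inequality, for a suitable absolute constant $C_1$,

$$\mathbb E\exp(G_v(t)^2/C_1)\le\sqrt2.\tag{13}$$

The Cauchy–Schwarz inequality and the embedding $\mathcal H^2\subset C^1$ give, for all $\varphi$ and all $s,s'$ within $3L$ of $t$,

$$\begin{aligned}|V(\varphi,s)|+|\partial_\varphi V(\varphi,s)|&\le CG_v(t),\\ |V(\varphi,s)-V(\varphi,s')|&\le CG_v(t)\sqrt{|s-s'|/L}.\end{aligned}\tag{14}$$

*Step 2: changing direction over time.* Let $\chi(s)=\cos^2(\pi s/2)\mathbf 1(|s|\le1)$ and $\chi_l(t)=\chi(t/L-l)$ for $l\in\mathbb Z$. These functions sum to one. Given angles $\varphi_l$, put

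$$u_v(t)=\sum_l\chi_l(t)U(\varphi_l,t).$$

For $lL<t\le(l+1)L$, the product rule gives

$$\begin{aligned}\delta_v(t)={}&\chi_l(t)V(\varphi_l,t)+\chi_{l+1}(t)V(\varphi_{l+1},t)\\&-\Big(0,\ L\Delta\chi_l(t)\big[U(\varphi_l,t-1)-U(\varphi_{l+1},t-1)\big]\Big).\end{aligned}\tag{15}$$

The functions $\chi_l$ and $L\Delta\chi_l$ are bounded by $C$ and are $(C/L)$-Lipschitz. So (14) implies, for any choice of angles and all $s,s'$ within $2L$ of $t$,

$$|\delta_v(s)|\le CG_v(t),\qquad|\delta_v(s)-\delta_v(s')|\le CG_v(t)\sqrt{|s-s'|/L}.\tag{16}$$

*Step 3: choosing the angles.* Proceed by increasing level. At a node $v=v_k(x)$, the partial sum $\xi_v=\sum_{j<k}x_j\delta_{v_j(x)}$ is already defined and depends only on $v$. For each $l$, consider the smallest closed disc centered at $\xi_v(lL)$ that contains $\xi_v(s)\pm\delta_v(s)$ for all $|s-lL|\le L$ and all possible choices of angles at $v$. Let $H_{v,l}$ be its radius. Choose $\varphi_l$ so that $|\langle\nabla\Phi,e_{\varphi_l}\rangle|\le KH_{v,l}$ on this disc.

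*Step 4: growth of the potential.* Fix $x$ and $t$, and write $G_k=G_{v_k(x)}(t)$. Consider $v=v_k(x)$, with $l$ as in (15). Applying (16) at the levels $j\le k$ gives

$$H_{v,l},\,H_{v,l+1}\le H_k:=C\sum_{j\le k}2^{-(k-j)/2}G_j.$$

The segment from $\xi_v(t)$ to $\xi_v(t)+x_k\delta_v(t)$ lies in both discs. On this segment, the inner products of $\nabla\Phi$ with $e_{\varphi_l}$ and $e_{\varphi_{l+1}}$ are both at most $KH_k$ in modulus. It follows that

$$|\nabla\Phi|\,|\sin(\varphi_l-\varphi_{l+1})|\le2KH_k.$$

The first two terms of (15) are parallel to $e_{\varphi_l}$ and $e_{\varphi_{l+1}}$ and have length at most $CG_k$. By (14) and periodicity, the third has length at most $CG_k|\sin(\varphi_l-\varphi_{l+1})|$. Hence $|\langle\nabla\Phi,\delta_v(t)\rangle|\le CKG_kH_k$ along the segment. Summing over levels and using $2G_jG_k\le G_j^2+G_k^2$,

$$\Phi(\xi(x,t))-\Phi(0)\le CK\sum_kG_kH_k\le CK\sum_kG_k^2.$$

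Let $\Xi'=\max_x\sum_kG_k^2$. By (13) and independence across levels,

$$\mathbb E e^{\Xi'/C_1}\le2^N2^{(N+1)/2}\le4^N.$$

Since $s^N\le N^Ne^s$ for $s\ge0$, we get $\|\Xi'\|_N\le4C_1N$. Take $\Xi(t)=C\,\Xi'$. ∎

*Lemma 7:* Almost surely, (10) has a solution on $t\in\mathbb Z$ with $g=0$ on $\Omega$ and $|b_x(t)|,|\theta_x(t)|\le\Theta(t)$ for all $x$. The random variables $\Theta(t)$ satisfy $\|\Theta(t)\|_N\le\beta_N$, where, for large $N$,

$$\beta_N=\begin{cases}C\sqrt N&\text{for filtered demand,}\\ C\sqrt N(\log N)^{3/2}&\text{for independent demand.}\end{cases}$$

*Proof:* Any sequences $w_v$ define a solution with $g=0$, through $-(b,\theta)=(Aw,\ \zeta-\Delta w)$.

*Filtered demand.* For even $L$ and $z=e^{-i\omega}$, we have

$$|1-z^L|\le L|\sin\omega|=|\mathrm{Im}\,D|,\qquad\frac{|1-z^L|^2}{|D|^2}\le\min\Big\{1,\frac4{|D|^2}\Big\}\le\frac5{1+|D|^2}.$$

Thus $|\Psi_L|\le5/\mu_L$, and each level-$k$ sequence $\zeta_v$ is $m_k$-regular. Apply Lemma 6 with $N'=N$, $L_k=m_k$ and $\Phi=|\xi|^2/2$. Setting $w_v=m_ku_v$ gives $-(b,\theta)=\xi$. Take $\Theta=\sqrt{2\Xi}$.

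*Independent demand.* Here $\zeta_v$ is white, with variance at most $2m_k$. We split it into parts, choose $w_v$ for each part, and add. Let $j_0=\lfloor\log_2N\rfloor$. We use the fact that the largest modulus of $2^N$ centered Gaussians, each of variance at most $s$, has $L^N$ norm at most $C\sqrt{sN}$.

There are $j_0$ levels with $m_k\le2^{j_0}$. At these levels, take the stationary solution of $w_v(t)=(1-\lambda_k)w_v(t-1)+\zeta_v(t)$. Both $\lambda_kw_v$ and $\zeta_v-\Delta w_v$ have variance at most $C$. These levels contribute at most $C\sqrt{N\log N}$ to $\|\Theta\|_N$.

At every other level, split $\zeta_v$ by frequency.

- On $|\omega|\le2^{-j_0}/m_k$, take $w_v=0$.
- On $|\omega|>2^{j_0+1}/m_k$, take the stationary $w_v$ whose difference $\Delta w_v$ equals that part of $\zeta_v$.

These two parts add Gaussians of variance at most $C2^{-j_0}\le C/N$ per level to $b_x$ and $\theta_x$. They contribute at most $C\sqrt N$.

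There remain the bands $2^j/m_k<|\omega|\le2^{j+1}/m_k$ with $|j|\le j_0$. Fix $j$ and let $L_k=2^{-j}m_k\ge2$. On the band, $1<L_k|\omega|\le2$ and $|\omega|\le1$, so $\mu_{L_k}\le5/\sin1<6$. Hence $2^{-j/2}$ times this part of $\zeta_v$ is $L_k$-regular. Apply Lemma 6 to these sequences, with the potential (12) and

$$\ell=\sqrt{N/\log N},\qquad\ell_1=2^{j/2}\ell,\qquad\ell_2=2^{-j/2}\ell.$$

Take $w_v=2^{j/2}L_ku_v$. The contribution to $-(b,\theta)$ is $(2^{-j/2}\xi_1,\,2^{j/2}\xi_2)$. Both components have modulus at most

$$\ell\,\big(\Phi(\xi)+\log2\big)\le\ell\log(2N+4)+27\,\Xi/\ell.$$

This has $L^N$ norm at most $C\sqrt{N\log N}$. Summing over the $2j_0+1$ bands proves the lemma. ∎

*Proof of Theorem 3:* Take $B=64\beta_N$. Then $M\le8nB^2\le n^2$ for large $N$. The solution of Lemma 7 has zero cost, since only the slack bus generates. Its loading is at most $\Lambda(t)=\Theta(t)/B$, and

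$$\mathbb E\big[\Lambda(t)^2\mathbf 1(\Lambda(t)>1)\big]\le\mathbb E\Lambda(t)^N\le2^{-6N}.$$

Apply Lemma 3 to each demand path, with $\kappa=1$. For large $N$ this gives

$$\limsup_TJ_T^{\rm cl}(1)\le2^{-6N}M\le n^{-3}.$$

On the other hand, Lemma 4 applies whenever $\kappa\le c_0N/(384\beta_N)$. Since $\lambda_0\ge1/(2n)$, it gives $\liminf_TJ_T^{\rm rt}(\kappa)\ge n^{-2}$ for large $N$. The two values of $\beta_N$ give the two ranges of $\kappa$. ∎

## V. CONCLUSION

We have measured the worth of perfect foresight in DC optimal power flow with lossless storage. In mean square it is at most a factor two, for all components at once, and a one-period OPF with suitable quadratic weights and battery cost attains this bound. Under hard limits, with stationary Gaussian demand and balancing at every bus, its worst-case worth is a factor $\Theta(\sqrt{\log n})$ in the margins, in the sense of Corollary 1. Thus the deterministic model of [1], in the deviation form used here, understates the margins needed in real time by at most a slowly growing factor. No better real-time policy can reduce that factor to a constant on all networks.

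Several questions remain. The weights come from a fixed-point argument, and we have not bounded the time needed to compute them. For independent demand, our bounds differ by a factor $(\log\log n)^{3/2}$. The network of Section IV is dense, and we have not shown the same gap on a planar grid. Finally, our results do not cover conversion losses, ramp limits, or hard bounds on generation and charging rates.
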